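# CONNECTIVITY THRESHOLDS FOR THE SET OF STABILIZING STRUCTURED CONTROLLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilizing static state-feedback gains of a linear system form a connected set, while its decentralized stabilizing gains can form exponentially many components. We ask how many linear constraints on the gain are needed to disconnect the set. For state feedback with $m$ independent inputs, we prove that the set is connected under any $m-2$ constraints and under almost every choice of fewer than $m(m-1)/2$ constraints, unless it is empty for one of two elementary reasons. Both numbers are optimal as functions of $m$. For sparsity patterns with at most $\Delta$ zeros in each row and column, the same conclusion holds for almost every input matrix if $\Delta\le m/2-1$, and for every input matrix if $\Delta\le (m-m^{4/5})/2$ and $m$ is large. It can fail at $\Delta=m/2$. For output feedback with $p$ independent outputs and $n$ states, any $m+p-n-2$ constraints that do not fix the closed-loop trace leave the number of components unchanged. The results extend to higher homotopy groups.

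**Key words.** decentralized control, stability, connectivity, sparsity pattern

**AMS subject classifications.** 14P10, 93A14, 93B27, 93D15

## 1. Introduction.

In a networked control system, an actuator usually has access to only some of the measurements. The feedback gain is then confined to a linear subspace, and it is often designed by local search. A method that moves continuously through stabilizing gains stays in the component where it starts, so it matters whether there is more than one component.

Two extreme cases are understood. Without constraints, the stabilizing state-feedback gains form a contractible set [5, 14]. With a diagonal gain, Feng and Lavaei [6] showed that there can be exponentially many components, and they asked for structural properties that guarantee connectivity. This suggests a question about the cases in between. If we start from a centralized controller and remove links, when can the stabilizing set first break apart?

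This paper shows that the answer is governed by the number $m$ of independent inputs, regardless of the order and the dynamics of the plant. In the worst case, exactly $m-1$ constraints are needed. For constraints in general position, the number is $m(m-1)/2$. The first result has a counterpart for output feedback, in which $m$ is replaced by the quantity $m+p-n$ from Kimura's pole assignment theorem [11].

Our main result concerns sparsity patterns. Suppose that each input is cut off from at most $\Delta$ states and each state from at most $\Delta$ inputs. We prove that the threshold for connectivity is $\Delta=(\frac12+o(1))m$. Thus, for a large system with an invertible input matrix, nearly half of the links may be removed, in any arrangement that respects these bounds.

The proofs work in the space of Lyapunov matrices. Adding a skew-symmetric term to the product of the closed-loop matrix and a Lyapunov matrix does not affect the Lyapunov inequality. Because of this freedom, a constraint on the gain can exclude a Lyapunov matrix only if a certain product is symmetric. We bound the codimension of the set on which this happens.

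Several earlier works are relevant. The closest is [6], which proves connectivity for highly damped systems, for $B=C=I$ when the gain subspace contains the identity, and for stable matrices with one zero diagonal block of less than half their size. Our main theorem shows that the threshold of this last example is asymptotically valid for all patterns and all plants. The skew-symmetric freedom appears in the parametrization of Ohara and Kitamori [14]. Full-order dynamic controllers form at most two components [18]. Lee [12] proves contractibility for triangular gains with identity actuation in discrete time. He also shows that exact reformulation as a linear matrix inequality, by the standard operations, requires the solution set to be empty or contractible. The connected sets found here are in general not contractible. The existence of a stable matrix with a given pattern is studied in [2, 15], and the existence of a stabilizing output gain is NP-hard to decide [1, 13]. We know of no earlier connectivity guarantee for arbitrary plants that allows even one arbitrarily placed zero in the gain.

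Section 2 fixes the notation, and section 3 reduces connectivity to a dimension count. Sections 4, 5, and 6 treat arbitrary constraints, generic constraints, and sparsity patterns. Section 7 concludes. Two dimension estimates are proved in the appendices.

## 2. Problem formulation.

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u=Ky,$$
where $B\in\mathbb R^{n\times m}$ has rank $m$ and $C\in\mathbb R^{p\times n}$ has rank $p$. These rank assumptions hold throughout. Given a linear subspace $\mathcal S\subseteq\mathbb R^{m\times p}$ of codimension $c$, we study
$$\mathcal K_{\mathcal S}=\{K\in\mathcal S: A+BKC\text{ is stable}\},$$
where stable means Hurwitz. The constraints form the $c$-dimensional space
$$\mathcal N=\{N\in\mathbb R^{p\times m}:\operatorname{tr}(NK)=0\text{ for all }K\in\mathcal S\}.$$

One constraint plays a special role. We say that $\mathcal S$ *fixes the trace* if $CB\in\mathcal N$. In that case let $\mathcal S^+=\{K:\operatorname{tr}(CBK)=0\}$, and otherwise let $\mathcal S^+=\mathbb R^{m\times p}$. In both cases $\mathcal S\subseteq\mathcal S^+$, and the constraints of $\mathcal S^+$ form the space $\mathcal N\cap\mathbb R\,CB$.

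For $C=I$, we call $(A,B,\mathcal S)$ *admissible* if

- $(A,B)$ is stabilizable, and
- in case $\mathcal S$ fixes the trace, the restriction of $A$ to the controllable subspace has negative trace.

Both conditions are necessary for $\mathcal K_{\mathcal S}\neq\emptyset$.

A space is *$q$-connected* if it is nonempty and $\pi_i$ is trivial for $0\le i\le q$. Thus $(-1)$-connected means nonempty, and $0$-connected means nonempty and path-connected. An inclusion is *$q$-connected* if it is bijective on $\pi_i$ for $i<q$ and surjective on $\pi_q$, for all base points.

Dimensions of real sets are semialgebraic dimensions, and we use the following facts from [3]. Semialgebraic maps do not raise dimension. If all fibers of such a map have dimension at most $e$, then it lowers dimension by at most $e$. If a subset of a product of manifolds has codimension at least $\kappa$, then so do almost all of its slices.

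## 3. Reduction to a dimension count.

Let $\Omega_{\mathcal S}$ be the set of pairs $(K,P)$ with $K\in\mathcal S$, $P\succ0$, and
$$(A+BKC)P+P(A+BKC)^\top\prec0. \tag{3.1}$$
Its projection to the first factor is $\mathcal K_{\mathcal S}$. Denote its projection to the second factor by $\mathcal P_{\mathcal S}$. The next observation is standard; compare [12, Lemma 5.1].

LEMMA 3.1. *The projections of $\Omega_{\mathcal S}$ onto $\mathcal K_{\mathcal S}$ and $\mathcal P_{\mathcal S}$ are homotopy equivalences.*

*Proof.* Since $\Omega_{\mathcal S}$ is open, each projection has locally constant sections. The fibers are convex, so a partition of unity gives a global section. Straight segments in the fibers deform $\Omega_{\mathcal S}$ onto that section. ∎

Define the *obstruction set*
$$\mathcal Z=\{Q\succ0: CQ^{-1}WB\in\mathcal N\setminus\mathbb R\,CB\text{ for some symmetric }W\}.$$

LEMMA 3.2. *If $\mathcal Z$ has codimension at least $\kappa\ge1$ in the symmetric matrices, then the inclusion $\mathcal K_{\mathcal S}\subseteq\mathcal K_{\mathcal S^+}$ is $(\kappa-1)$-connected.*

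*Proof.* Let $P\in\mathcal P_{\mathcal S^+}\setminus\mathcal P_{\mathcal S}$. As $K$ ranges over $\mathcal S$, the left side of (3.1) ranges over an affine space that misses the negative definite cone. By separation, there is a nonzero $W\succeq0$ such that
$$\operatorname{tr}(WAP)+\operatorname{tr}(CPWB\,K)\ge0\quad\text{for all }K\in\mathcal S .$$
Hence $N=CPWB$ belongs to $\mathcal N$. If $N$ were a multiple of $CB$, the inequality would hold on all of $\mathcal S^+$, contradicting $P\in\mathcal P_{\mathcal S^+}$. Therefore $P^{-1}\in\mathcal Z$.

Thus $\mathcal P_{\mathcal S}$ is obtained from the open set $\mathcal P_{\mathcal S^+}$ by deleting a relatively closed finite union of submanifolds of codimension at least $\kappa$. By transversality, a disk of dimension less than $\kappa$ with boundary in $\mathcal P_{\mathcal S}$ can be moved off this set while its boundary stays fixed. So $\mathcal P_{\mathcal S}\subseteq\mathcal P_{\mathcal S^+}$ is $(\kappa-1)$-connected. The projections of Lemma 3.1 commute with the inclusions, which proves the claim. ∎

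LEMMA 3.3. *Let $C=I$. The set $\mathcal K_{\mathcal S^+}$ is contractible if $(A,B,\mathcal S)$ is admissible, and empty otherwise.*

*Proof.* We may assume that $(A,B)$ is stabilizable. If $\mathcal S^+$ is the whole space, the substitution $Y=KP$ shows that $\mathcal P_{\mathcal S^+}$ is convex, and Lemma 3.1 applies.

Suppose that the trace is fixed. Stability and $\operatorname{tr}(BK)$ depend only on the restriction of $K$ to the controllable subspace, so we may assume controllability. If $\operatorname{tr}A\ge0$, no gain in $\mathcal S^+$ is stabilizing. Otherwise we use a scaling argument, as in [5]. In Brunovský coordinates [4], $M=A+BK$ ranges over all matrices in which $m$ designated rows are free and every other row $i$ equals $e_{i+1}^\top$. For $t>0$ and $D_t=\operatorname{diag}(t,\dots,t^n)$, the map $M\mapsto tD_tMD_t^{-1}$ preserves this form and multiplies the eigenvalues by $t$. The choice $t=\operatorname{tr}A/\operatorname{tr}M$ retracts the contractible set of all stabilizing gains onto $\mathcal K_{\mathcal S^+}$. ∎

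For $C=I$ and an admissible triple, we conclude that
$$\operatorname{codim}\mathcal Z\ge\kappa\ge1\quad\Longrightarrow\quad\mathcal K_{\mathcal S}\text{ is }(\kappa-2)\text{-connected}. \tag{3.2}$$
Moreover, $N=Q^{-1}WB$ gives $B^\top QN=B^\top WB$. Hence, for $C=I$, every $Q\in\mathcal Z$ satisfies
$$B^\top QN=N^\top QB\quad\text{for some }N\in\mathcal N\setminus\mathbb RB. \tag{3.3}$$

Let $d_B(N)$ be the rank of the linear map $Q\mapsto B^\top QN-N^\top QB$ on symmetric matrices. It counts the independent equations in (3.3). Computing the annihilator of the image gives
$$d_B(N)=\tbinom m2-\dim\{J: J\text{ and }NJB^\top\text{ are skew-symmetric}\}. \tag{3.4}$$

LEMMA 3.4. *If $B$ has full column rank $m$ and $N\notin\mathbb RB$, then $d_B(N)\ge m-1$.*

*Proof.* Choose $u$ with $Nu\notin\mathbb RBu$, and consider $J=uv^\top-vu^\top$ with $v\perp u$. If $NJB^\top$ is skew-symmetric, then
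$$(x^\top Nu)(x^\top Bv)=(x^\top Nv)(x^\top Bu)\quad\text{for all }x.$$
The nonzero linear form $x^\top Bu$ does not divide $x^\top Nu$, so it divides $x^\top Bv$. This forces $v=0$. Hence an $(m-1)$-dimensional space of skew-symmetric matrices meets the subspace in (3.4) only in zero. ∎

## 4. Arbitrary constraints.

Our first theorem depends only on the number of constraints.

THEOREM 4.1. *Let $k=m+p-n$ and $c\le k-1$. The inclusion $\mathcal K_{\mathcal S}\subseteq\mathcal K_{\mathcal S^+}$ is $(k-c-1)$-connected. In particular, if $c\le k-2$, each component of $\mathcal K_{\mathcal S^+}$ contains exactly one component of $\mathcal K_{\mathcal S}$.*

*Proof.* Fix $N\notin\mathbb R\,CB$, and let $\mathcal Z_N$ be the set of $Q\succ0$ such that $CQ^{-1}WB=N$ for some symmetric $W$. We show that $\mathcal Z_N$ has codimension at least $k-1$. Taking the union over $N$ in the unit sphere of $\mathcal N$ then gives $\operatorname{codim}\mathcal Z\ge k-c$, and Lemma 3.2 applies.

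Let the $n-p$ columns of $V$ form a basis of $\ker C$, and choose $\tilde N$ with $C\tilde N=N$. For $Q\succ0$, let the columns of $G$ form a basis of $\ker(V^\top QB)$. There are at least $k$ of them. The matrix $CBG$ has full column rank, since the range of $BG$ is $Q$-orthogonal to $\ker C$. If $Q\in\mathcal Z_N$, then $Q^{-1}WB=\tilde N+VT$ for some $T$. Therefore
$$G^\top B^\top Q\tilde NG=G^\top B^\top WBG\quad\text{is symmetric}. \tag{4.1}$$

Partition the symmetric matrices into the parallel affine spaces $\{Q+C^\top SC:S=S^\top\}$. On each of them $V^\top QB$ is constant, so the same $G$ can be used. The left side of (4.1) changes by $(CBG)^\top S(NG)$. If $NG\notin\mathbb R\,CBG$, Lemma 3.4 shows that $\mathcal Z_N$ has codimension at least $k-1$ in that affine space.

It remains to bound the set of $Q$ for which $(N-\lambda CB)G=0$ for some $\lambda$. Let $y_\lambda^\top$ be the first nonzero row of $N-\lambda CB$. It lies in the row space of $V^\top QB$, so $B^\top QVx=y_\lambda$ for some $x\ne0$. For fixed $(\lambda,x)$, these are $m$ independent affine equations in $Q$. The remaining set therefore has codimension at least $m-(n-p)-1=k-1$. ∎

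Combining the theorem with Lemma 3.3 gives the following.

COROLLARY 4.2. *Let $C=I$, let $c\le m-1$, and let $(A,B,\mathcal S)$ be admissible. Then $\mathcal K_{\mathcal S}$ is $(m-c-2)$-connected. In particular, it is nonempty, and it is connected if $c\le m-2$.*

The next example, adapted from [6, Theorem 7.1], shows that these bounds are tight.

*Example 1.* Let $A=0$ and $B=C=I_m$. Take $1\le v\le u$ with $u+v\le m$, and require the upper left $u\times v$ block of $K$ to vanish. A stable $K$ is nonsingular, so the $(m-u)\times v$ block $X$ below the zero block has full column rank. Conversely, for every such $X$, the matrix
$$\begin{bmatrix}0&0&-X^\top\\0&-I_{u-v}&0\\X&0&-I_{m-u}\end{bmatrix}$$
is stable. Indeed, each eigenvalue is $-1$ or a root of $z^2+z+\sigma^2$, where $\sigma$ is a singular value of $X$. Hence the Stiefel manifold of orthonormal $v$-frames in $\mathbb R^{m-u}$ is a retract of $\mathcal K_{\mathcal S}$. This manifold is not $(m-u-v)$-connected [17, section 25.6].

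For $(u,v)=(c,1)$ the retract is the sphere $S^{m-c-1}$, so $m-1$ zeros suffice to disconnect the set. For general $(m,p,n)$, take the example of order $k$. Append $m-k$ states that are only actuated and $p-k$ states that are only measured, each with open-loop dynamics $\dot x_i=-x_i$. The closed loop is block triangular, and stability depends only on the original $k\times k$ gain. Thus Theorem 4.1 is tight whenever $1\le c\le k-1$.

## 5. Generic constraints.

Many more constraints can be imposed if they are in general position.

THEOREM 5.1. *Let $C=I$, fix $B$, and let $1\le c\le\binom m2$. For almost every subspace $\mathcal S$ of codimension $c$, the set $\mathcal K_{\mathcal S}$ is $\left(\binom m2-c-1\right)$-connected for all $A$ such that $(A,B)$ is stabilizable.*

*Proof.* For fixed $Q\succ0$, the matrices $N$ with $B^\top QN$ symmetric form a subspace of codimension $\binom m2$. The $c$-dimensional spaces $\mathcal N$ that meet it nontrivially have codimension $\binom m2-c+1$ in the Grassmannian. The pairs $(Q,\mathcal N)$ satisfying (3.3) therefore have at least this codimension, and so does $\mathcal Z$ for almost every $\mathcal N$. Almost no $\mathcal N$ contains $B$, so (3.2) applies. ∎

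The bound cannot be improved as a function of $m$ and $c$.

PROPOSITION 5.2. *Let $A=0$, $B=C=I_m$, and $1\le c\le\binom m2$. For a nonempty open set of subspaces $\mathcal S$ of codimension $c$, a sphere of dimension $\binom m2-c$ is a retract of $\mathcal K_{\mathcal S}$. For $c=\binom m2$, these sets are disconnected.*

*Proof.* Let $\mathcal J$ be a space of skew-symmetric matrices of dimension $\binom m2-c+1$. Let $\Lambda$ be diagonal with distinct entries and $\|\Lambda\|_F<1/m$. Set
$$\mathcal V=\{S+\operatorname{tr}(\Lambda S)I: S=S^\top,\ \operatorname{tr}S=0\},\qquad\mathcal S_0=\mathcal J\oplus\mathcal V .$$
Then $\mathcal S_0$ has codimension $c$. Every nonzero $M\in\mathcal V$ satisfies
$$(\operatorname{tr}M)^2<\operatorname{tr}(M^2). \tag{5.1}$$
A matrix satisfying (5.1) is unstable, since its characteristic polynomial has a negative coefficient.

For $J$ in the unit sphere of $\mathcal J$, put $X=J\Lambda-\Lambda J$ and $S=JX-XJ$. Both are symmetric, $X\neq0$, $\operatorname{tr}S=0$, and $\operatorname{tr}(\Lambda S)=-\|X\|_F^2$. Hence $M(J)=J+\epsilon(S-\|X\|_F^2I)$ lies in $\mathcal S_0$. With $P=I-2\epsilon X$,
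$$M(J)P+PM(J)^\top=-2\epsilon\|X\|_F^2I+O(\epsilon^2).$$
By compactness, one small $\epsilon>0$ makes all $M(J)$ stable.

Every subspace near $\mathcal S_0$ has the form $\mathcal S=\phi(\mathcal S_0)$, with $\phi$ linear and near the identity. By compactness again, all $\phi(M(J))$ are stable and (5.1) holds on $\phi(\mathcal V)\setminus\{0\}$. So the skew-symmetric part of $\phi^{-1}(K)$ is nonzero for $K\in\mathcal K_{\mathcal S}$. Normalizing it gives a continuous left inverse of $J\mapsto\phi(M(J))$. ∎

## 6. Sparsity patterns.

Sparsity patterns are not in general position, and a single column with $m-1$ zeros can disconnect the set. It is therefore natural to bound the number of zeros in each row and column. The main result of the paper is the following.

THEOREM 6.1. *Let $C=I$, and let $\mathcal S$ be a sparsity pattern with at most $\Delta$ prescribed zeros in each row and each column, where $\Delta$ is a positive integer. If $(A,B,\mathcal S)$ is admissible, then $\mathcal K_{\mathcal S}$ is $(m-2\Delta-1)$-connected, and in particular nonempty and connected, in each of the following cases:*

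*(a) $\Delta\ge2$ and $m\ge3\Delta+3$;*

*(b) $\Delta\ge2$, $m-2\Delta\ge m^{4/5}$, and $m\ge m_0$, where $m_0$ is an absolute constant;*

*(c) $m\ge2\Delta+2$, and $B$ lies outside a set of measure zero that depends only on $\mathcal S$.*

Example 1 with $u=v=\Delta$ shows that the order $m-2\Delta-1$ is optimal and that $\Delta=m/2$ can disconnect the set. For $m/2<\Delta<m$, the same zero block makes the set empty although the triple is admissible.

For the proof, put $s=m-2\Delta$. The space $\mathcal N$ consists of the $n\times m$ matrices supported on a set $E$ with at most $\Delta$ positions in each row and column. We need three lemmas. The first refines Lemma 3.4.

LEMMA 6.2. *Suppose that $B^\top QN$ is symmetric for some $Q\succ0$, and let $r=\min_{\lambda\in\mathbb R}\operatorname{rank}(N-\lambda B)$. If $r=m$, then $d_B(N)=\binom m2$. Otherwise,*
$$d_B(N)\ge\max\{r(m-r),\,mr/2\}.$$

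*Proof.* Changes of state and input coordinates preserve $r$ and $d_B(N)$. We may thus assume that $Q=I$, $B=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, and $N=\left[\begin{smallmatrix}N_1\\N_2\end{smallmatrix}\right]$ with $N_1$ symmetric. The condition on $J$ in (3.4) becomes $N_1J=JN_1$ and $N_2J=0$. It says that $J$ is a sum of skew-symmetric maps supported on the mutually orthogonal spaces $\ker(N-\lambda B)$. If their dimensions are $\mu_\lambda$, then
$$d_B(N)=\tbinom m2-\textstyle\sum_\lambda\binom{\mu_\lambda}2 .$$
Here $\max\mu_\lambda=m-r$ and $\sum\mu_\lambda\le m$. The displayed sum vanishes if $r=m$. Otherwise it is at most $\binom{m-r}2+\binom r2$, and also at most $m(m-r-1)/2$. ∎

The other two lemmas, proved in the appendices, show that $\mathcal N$ contains few matrices for which the rank or $d_B$ is small.

LEMMA 6.3. *Consider the real $\nu\times b$ matrices whose entries are prescribed outside a set with at most $\delta$ positions in each row and column. Those of rank $r$ form a set of dimension at most $\delta r(2-r/b)$.*

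LEMMA 6.4. *There is an absolute constant $m_0$ such that, if $m\ge m_0$, $s\ge m^{4/5}$, and $d\ge ms/4$, then*
$$\dim\{N\in\mathcal N:d_B(N)\le d\}\le d-s .$$

*Proof of Theorem 6.1.* By (3.2), it suffices to show that the matrices $Q\succ0$ satisfying (3.3) have codimension at least $s+1$. For (a) and (b), we sort the matrices $N$ occurring in (3.3) by the number $r\ge1$ of Lemma 6.2.

*The case $r=1$.* Equation (3.3) is unchanged if $N$ is replaced by the rank-one matrix $X=N-\lambda B$, and it imposes at least $m-1$ conditions on $Q$. We claim that the cone of rank-one matrices in $\mathcal N+\mathbb RB$ has dimension at most $2\Delta-1$. Since scaling $X$ does not change the equation, the codimension is then at least $(m-1)-(2\Delta-2)=s+1$.

A rank-one matrix is determined by the row and the column through a nonzero entry. This proves the claim for $X\in\mathcal N$. It remains to show that, if $B\notin\mathcal N$, the rank-one matrices in $B+\mathcal N$ have dimension at most $2\Delta-2$.

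Pick $(i,j)\notin E$ with $B_{ij}\ne0$, and set $\mathcal I=\{i':(i',j)\in E\}$ and $\mathcal I'=\{j':(i,j')\in E\}$. Then $X$ is determined by the unknowns $X_{i'j}$ for $i'\in\mathcal I$ and $X_{ij'}$ for $j'\in\mathcal I'$. Each $(i',j')\in(\mathcal I\times\mathcal I')\setminus E$ gives an equation
$$X_{i'j}X_{ij'}=B_{ij}B_{i'j'}.$$
If $|\mathcal I'|=\Delta$, every $i'\in\mathcal I$ occurs in such an equation, because row $i'$ already meets $E$ in column $j\notin\mathcal I'$. The same holds with rows and columns exchanged. As $\Delta\ge2$, there is at least one equation when there are $2\Delta-1$ unknowns. When there are $2\Delta$ unknowns, there are two equations in disjoint variables. The claim follows.

*The case $r\ge2$.* Let $\mathcal N_{r,d}$ be the cone of matrices $N$ under consideration with given $r$ and $d_B(N)=d$. The corresponding $Q$ have codimension at least $d-\dim\mathcal N_{r,d}+1$. We must therefore prove that each nonempty $\mathcal N_{r,d}$ satisfies
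$$\dim\mathcal N_{r,d}\le d-s. \tag{6.1}$$
For $r=m$, this follows from $\binom m2-m\Delta=m(s-1)/2\ge s$. For $r<m$, applying Lemma 6.3 to $N-\lambda B$ for each $\lambda$ gives $\dim\mathcal N_{r,d}\le\Delta r(2-r/m)+1$. By Lemma 6.2 and integrality, (6.1) holds whenever
$$f(r):=\max\{r(m-r),\,mr/2\}-\Delta r(2-r/m)>s .$$

Under (a), $f$ is concave on $[2,m/2]$ and increasing on $[m/2,m]$. Since $s\ge5$, we have $f(2)\ge2(s-2)>s$. With $w=m-3\Delta\ge3$, we also have
$$4\big(f(m/2)-s\big)=\Delta(3w-4)+w(w-4)>0 .$$
This proves (a).

Under (b), we have $f(r)\ge r(s-r)\ge 2(s-2)>s$ for $2\le r\le s/2$. For $r>s/2$, Lemma 6.2 gives $d\ge(m-1)(s+1)/4\ge ms/4$, and (6.1) follows from Lemma 6.4. This proves (b).

*Generic $B$.* For (c), we regard (3.3) as an equation in $B$. For fixed $Q\succ0$ and $N$ of rank $r$, it imposes $\binom m2-\binom{m-r}2$ independent linear conditions. This is seen by bringing $QN$ to the form $\left[\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right]$. The rank-one matrices in $\mathcal N$ have dimension at most $2\Delta-1$, so they contribute pairs $(B,Q)$ of codimension at least $s+1$. By Lemma 6.3, the matrices of rank $r\ge2$ contribute codimension at least
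$$g(r)=\frac r2\left(\frac{(2m-r)s}{m}-1\right)+1 .$$
The function $g$ is concave. Since $s\ge2$ and $m\ge4$, both $g(2)=2s-2s/m$ and $g(m)=m(s-1)/2+1$ exceed $s$. Hence the pairs $(B,Q)$ have codimension at least $s+1$, and so does $\mathcal Z$ for almost every $B$. ∎

Taking $A=0$ and $B=I$ in (b) gives a minimum degree condition for sparse stable matrices.

COROLLARY 6.5. *Let $n$ be sufficiently large. Suppose that an $n\times n$ sparsity pattern has a free diagonal entry and at least $(n+n^{4/5})/2$ free entries in each row and column. Then its stable matrices form a nonempty connected set.*

*Remark 6.6.* In Corollary 4.2 and Theorems 5.1 and 6.1, the matrix $A$ enters only through admissibility. Replacing $A$ by $A-\lambda I$ shows that, under the stated conditions for connectivity, every strict sublevel set of the spectral abscissa on $\mathcal S$ is empty or connected. No damping of the kind used in [6, Theorem 6.1] is needed. If, in addition, $(A,B)$ is controllable and $\mathcal S$ does not fix the trace, then gains in $\mathcal S$ achieve arbitrarily fast decay.

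## 7. Conclusion.

We determined how many constraints are needed to disconnect the set of stabilizing state-feedback gains. The number is $m-1$ in the worst case and $m(m-1)/2$ in general position. For sparsity patterns, the threshold is asymptotically $m/2$ zeros per row and column. Below these thresholds, a stabilizing gain exists exactly when the elementary admissibility test is passed.

We have not determined whether the condition $m\ge2\Delta+2$ gives connectivity for every input matrix. The case $m=2\Delta+1$ is also left open, and our constant $m_0$ is large. The connecting paths may pass through large gains, and connectivity alone does not exclude spurious local minima of a quadratic cost. Bounds on the cost along these paths would be a useful next step.

## Appendix A. Proof of Lemma 6.3.

A matrix of rank $r$ is determined by $r$ rows and $r$ columns, which gives the bound $2\delta r$. Sparse bases are used in this way in [8]. We improve the count by choosing the columns at random, using the minimum-norm base of Fujishige [7].

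*Proof.* Split the matrices into finitely many pieces according to which minors vanish, and fix one piece. Let $x\in[0,1]^b$ be the point of least norm in the convex hull of the indicator vectors of column bases. Let $\Gamma$ be a random column basis with $\mathbb P(j\in\Gamma)=x_j$.

Give column $j$ the weight $x_j$. By optimality of $x$, every basis has weight at least $\|x\|^2$. The expected weight of $\Gamma$ equals $\|x\|^2$, so $\Gamma$ almost surely has minimum weight. By basis exchange, for every $\theta$, the columns of $\Gamma$ of weight at most $\theta$ span all columns of weight at most $\theta$. In particular, the weights $\theta_1\le\dots\le\theta_r$ of its columns do not depend on $\Gamma$. Since $\sum_jx_j=r$,
$$\theta_1+\dots+\theta_r=\|x\|^2\ge r^2/b .$$

By successive extension, choose rows $i_1,\dots,i_r$ such that, for every $\theta$, the rows $i_h$ with $\theta_h\le\theta$ form a row basis of the submatrix of columns of weight at most $\theta$. A column $j\notin\Gamma$ is then determined by the columns in $\Gamma$ and its own entries in the rows $i_h$ with $\theta_h\le x_j$.

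The projection of the piece onto the columns in $\Gamma$ and these further entries is therefore injective. Its dimension is at most the number of unprescribed entries used. The columns in $\Gamma$ contain at most $\delta r$ of them. Row $i_h$ has at most $\delta$ unprescribed entries. Such an entry in column $j$ is used outside $\Gamma$ only if $x_j\ge\theta_h$, and then with probability $1-x_j\le1-\theta_h$. The expected total is at most
$$\delta r+\delta\textstyle\sum_h(1-\theta_h)\le\delta r(2-r/b).\qquad∎$$

## Appendix B. Proof of Lemma 6.4.

We deform most of $\mathcal N$ into a space of strictly triangular matrices, where the dimension can be counted directly. For a $b\times b$ matrix, let $\Pi_t$ keep the entries $(i,j)$ with $j-i\ge t$ and set the others to zero.

LEMMA B.1. *Let $1\le t\le b/2$. Let $\mathcal M$ be the space of real $\nu\times b$ matrices supported on a set with at most $b/2-t$ positions in each row and column. The pairs $(R,G)\in\mathbb R^{b\times\nu}\times\mathbb R^{b\times b}$ for which $N\mapsto\Pi_t(RNG)$ is injective on $\mathcal M$ form a nonempty Zariski open set.*

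*Proof.* Openness is clear. Fix $N=XY$ of rank $r\ge1$, where $X$ has $r$ columns. As $(R,G)$ varies, the rows $x_i$ of $RX$ and the columns $y_j$ of $YG$ are arbitrary vectors in $\mathbb R^r$. The equation $\Pi_t(RNG)=0$ says that $y_{i+t}\perp x_1,\dots,x_i$ for $i\le b-t$.

Fix the ranks $\rho_i=\operatorname{rank}(x_1,\dots,x_i)$, with $\rho_0=0$. Step $i$ imposes $\rho_i$ conditions on $y_{i+t}$. If $\rho_i=\rho_{i-1}$, it also imposes $r-\rho_i$ conditions on $x_i$. At the other steps, the values $\rho_i$ are distinct elements of $\{1,\dots,r\}$. So the equation has codimension at least $r(b-t)-\binom r2$.

By Lemma 6.3, the matrices of rank $r$ in $\mathcal M$ have dimension at most
$$(b/2-t)\,r\,(2-r/b)\le r(b-t)-r^2/2,$$
which is smaller. Hence the pairs for which injectivity fails have positive codimension. ∎

We extend $d_B$ and (3.4) to complex matrices, still using transposes. Dimensions of complex sets are complex dimensions. The function $d_I$ is invariant under similarity.

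LEMMA B.2. *Let $1\le\sigma<\ell$ and $d\ge\sigma\ell$. Consider the matrices $X\in\mathbb C^{\ell\times\ell}$ with $X_{ij}=0$ whenever $j-i\le\sigma$. Those with $d_I(X)\le d$ form a set of dimension at most $d-\binom{\sigma+1}2$.*

*Proof.* We first compute $d_I(X)$ for nilpotent $X$. Put $X$ in Jordan form. The equation $XJ=JX^\top$ from (3.4) makes each block of $J$ a Hankel matrix, with as many parameters as the smaller of its two sizes. Skew-symmetry removes the diagonal blocks and pairs the others. If $\nu_a$ is the number of Jordan blocks of size at least $a$, it follows that
$$d_I(X)=\tbinom\ell2-\textstyle\sum_a\binom{\nu_a}2. \tag{B.1}$$

We now adapt Spaltenstein's count [16], keeping track of the zero band. Let $F_j=\operatorname{span}(e_1,\dots,e_j)$, with $F_j=0$ for $j\le0$. Let $a_j$ be the least $a$ such that $\ker X^a$ meets $e_j+F_{j-1}$. Then
$$k_a(j):=\dim(\ker X^a\cap F_j)=\#\{i\le j:a_i\le a\},\qquad\nu_a=\#\{j:a_j=a\}.$$

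Fix the sequence $(a_1,\dots,a_\ell)$. With $a=a_j$, column $j$ of $X$ lies in the space
$$L_j=(\ker X^{a-1}\cap F_{j-\sigma-1})+XF_{j-1},$$
which depends only on the earlier columns. Since $XF_{j-1}\subseteq F_{j-\sigma-1}$, the two summands intersect in $X(\ker X^a\cap F_{j-1})$. Hence
$$\begin{aligned}\dim L_j&=j-1-k_a(j-1)+k_{a-1}(j-\sigma-1)\\&=j-1-\#\{i<j:a_i=a_j\}-\#\{j-\sigma\le i<j:a_i<a_j\}.\end{aligned}$$
Sum over $j$ and use (B.1). The matrices with the given sequence have dimension at most $d_I(X)-\eta$, where $\eta$ counts the pairs $i<j\le i+\sigma$ with $a_i<a_j$.

We have $a_j=1$ for $j\le\sigma+1$. Suppose that at least $\sigma$ indices have $a_j>1$. For $h\le\sigma$, the $h$th such index has at least $\sigma-h+1$ indices with $a_i=1$ among its $\sigma$ predecessors. Thus $\eta\ge\binom{\sigma+1}2$, as required. Otherwise $\nu_1>\ell-\sigma$, and (B.1) gives
$$d_I(X)\le\tbinom\ell2-\tbinom{\ell-\sigma}2=\sigma\ell-\tbinom{\sigma+1}2\le d-\tbinom{\sigma+1}2 .\qquad∎$$

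*Proof of Lemma 6.4.* Set
$$b=\lfloor\sqrt m\rfloor,\qquad\ell=b^2,\qquad t=\lfloor s/(4b)\rfloor,\qquad\sigma=(t-1)b .$$
For large $m$, we have $1\le t\le b/2$ and $s/5\le\sigma\le s/4<\ell$.

*Step 1: a balanced partition compatible with $B$.* Choose an invertible $m\times m$ submatrix of $B$ and run Gaussian elimination on it with random pivots. At each stage the Schur complement is invertible, so it has a set of nonzero entries with exactly one in each row and column. Choose the pivot uniformly from this set. The resulting order of the rows is uniformly distributed, and so is the order of the columns. The two orders need not be independent. All leading minors in these orders are nonzero.

Divide the first $\ell$ pivot rows into consecutive groups $\mathcal I_1,\dots,\mathcal I_b$ of size $b$. Divide the first $\ell$ columns likewise into $\mathcal I'_1,\dots,\mathcal I'_b$. Discard the remaining pivot rows and columns, of which there are at most $2b$ each. Add each of the other $n-m$ rows to an independent, uniformly chosen $\mathcal I_a$.

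The number of positions of $E$ in a given row and a given column group is hypergeometric. The number in a given column and a given row group is the sum of a hypergeometric and a binomial variable. In both cases the mean is at most $\Delta/b=O(\sqrt m)$. Since $m\le b^2+2b$,
$$\frac b2-t-\frac\Delta b\ge\frac s{4b}-1\ge\frac{m^{3/10}}4-1 .$$
A binomial or hypergeometric variable with mean $\mu$ exceeds $\mu+\xi$ with probability at most $\exp(-\xi^2/(2\mu+2\xi/3))$ [10, Theorems 2.1 and 2.10]. So each count exceeds $b/2-t$ with probability $\exp(-\Omega(m^{1/10}))$. At most $m^2$ rows meet $E$, so at most $(m^2+m)b$ counts are relevant. For large $m$, we can therefore fix a partition in which every block $\mathcal I_a\times\mathcal I'_{a'}$ satisfies the hypothesis of Lemma B.1.

Let $\mathcal N'$ consist of the matrices in $\mathcal N$ that vanish on the discarded rows and columns and on the blocks with $a=a'$. Its codimension in $\mathcal N$ is at most $4b\Delta+b^3/2\le3m^{3/2}$.

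*Step 2: reduction to $B=I$.* Let $G_0\in\mathbb R^{m\times\ell}$ select the grouped columns. Let $R_0\in\mathbb R^{\ell\times n}$ be block diagonal with blocks $R_a\in\mathbb R^{b\times|\mathcal I_a|}$, and let it ignore the discarded rows. The leading block minors of $R_0BG_0$ are nonzero when each $R_a$ selects the pivot rows. They are therefore nonzero for generic $R_0$, and we can write
$$R_0BG_0=LDU .$$
Here $L$ and $U$ are block lower and upper triangular with identity diagonal blocks, and $D=\operatorname{diag}(D_1,\dots,D_b)$. For an invertible $H=\operatorname{diag}(H_1,\dots,H_b)$, set
$$R=HL^{-1}R_0,\qquad G=G_0U^{-1}D^{-1}H^{-1}.$$
Then $RBG=I_\ell$. In the definition of $d_B(N)$, restrict to $Q=R^\top Q'R$ and multiply the result by $G^\top$ on the left and $G$ on the right. This gives
$$d_I(RNG)\le d_B(N). \tag{B.2}$$

For $a\ne a'$, the pair $(H_aR_a,\,D_{a'}^{-1}H_{a'}^{-1})$ is a rational function of $(R_0,H)$. Its image is dense, because $D_{a'}$ does not depend on $H$. So for generic $(R_0,H)$, all these pairs lie in the open sets given by Lemma B.1 for the corresponding blocks. Fix such a choice.

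Let $N\in\mathcal N'$ be nonzero, and choose a nonzero block $N_{aa'}$ with $a+a'$ minimal. Then $a\neq a'$. By triangularity of $L$ and $U$,
$$(RNG)_{aa'}=H_aR_aN_{aa'}D_{a'}^{-1}H_{a'}^{-1},$$
and $\Pi_t$ does not annihilate this block. Let $\Pi$ apply $\Pi_t$ to every block. We have shown that $N\mapsto\Pi(RNG)$ is injective on $\mathcal N'$, and hence on its complexification.

*Step 3: deformation to triangular matrices.* Let $\mathcal L$ be the complexification of $R\mathcal N'G$, and let
$$\mathcal Y=\{X\in\mathbb C^{\ell\times\ell}:d_I(X)\le d\}.$$
This is an algebraic cone that is invariant under similarity. A linear hyperplane lowers the dimension of a complex algebraic cone by at most one. Also, the dimension of the real points of a variety is at most its complex dimension. Together with (B.2), these facts give
$$\dim\{N\in\mathcal N:d_B(N)\le d\}\le\dim(\mathcal Y\cap\mathcal L)+3m^{3/2}. \tag{B.3}$$

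By Step 2, there is a constant $\gamma$ such that $\|X-\Pi X\|_F\le\gamma\|\Pi X\|_F$ on $\mathcal L$. For $z>1$, apply the diagonal similarity that multiplies entry $(i,j)$ of every block by $z^{j-i}$. On the image $\mathcal L_z$ of $\mathcal L$, the inequality holds with $\gamma/z$ in place of $\gamma$. Let $\mathcal L_\infty$ be a limit point of $\mathcal L_z$ in the Grassmannian as $z\to\infty$. Then $\mathcal L_\infty$ lies in the range of $\Pi$. Fiber dimension is upper semicontinuous for maps of projective varieties [9, Lecture 11], so
$$\dim(\mathcal Y\cap\mathcal L)=\dim(\mathcal Y\cap\mathcal L_z)\le\dim(\mathcal Y\cap\mathcal L_\infty).$$

Reorder the $\ell$ indices by listing the first index of every group, then the second index of every group, and so on. In this order, a matrix in the range of $\Pi$ is supported more than $(t-1)b=\sigma$ places above the diagonal. Since $d\ge ms/4\ge\sigma\ell$, Lemma B.2 bounds the right side of (B.3) by
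$$d-\tbinom{\sigma+1}2+3m^{3/2}\le d-\frac{s^2}{50}+3m^{3/2}.$$
As $s^2\ge m^{8/5}$ and $s\le m$, this is at most $d-s$ for large $m$. ∎
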